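# THE ESTIMABLE PART OF THE DIMENSION-REDUCTION SPACE IN THE RKHS FORMULATION OF INVERSE REGRESSION

Claude

*Autonomous unpublished manuscript*

Let a response $Y$ depend on a mean-square continuous process $X$ through finitely many indices in the closed span $L_X^2$. Assuming the linearity condition and bounded fourth moments, we determine which directions of the index space can be estimated consistently. They form a subspace obtained by iterating inverse regression. No estimator of bounded dimension recovers any other direction in all such models. This is so even if the index space is identifiable, the curves are fully observed, the joint law of the indices and $Y$ is known, and the covariance is any known continuous kernel of infinite rank. The result extends to conditions on higher conditional moments. For continuous even links and normal errors, we also construct a single known process for which no iterated limit of estimators is consistent. The obstruction disappears if the indices are known to be integrals of $X$.

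*AMS subject classifications.* Primary 62H99; secondary 62G20.

*Key words and phrases.* Consistency, coverage condition, functional data analysis, sliced inverse regression.

**1. Introduction.** Sliced inverse regression [Li (1991)] estimates a subspace of the dimension-reduction space, and the assumption that this subspace is the whole space is called coverage. For a vector predictor, coverage can be avoided by changing the method. See Xia (2007), Fukumizu, Bach and Jordan (2009) and Ma and Zhu (2012), where regularity conditions take its place. We show that the situation is different in the formulation of Hsing and Ren (2009), where the predictor is a stochastic process and an index may be any element of its closed span.

Let $T$ be a compact metric space, and let $\{X_t,t\in T\}$ have mean zero and continuous covariance $R$. Write $L_X^2$ for the closed linear span of the $X_t$ in $L^2(\Omega,\mathcal F,P)$, with norm $\|\cdot\|$. Let $Y$ be real-valued. Call a subspace $D\subseteq L_X^2$ *sufficient* if $Y$ and $X$ are conditionally independent given the variables in $D$. Let $\xi=(\xi_1,\dots,\xi_p)$ be orthonormal in $L_X^2$, with span $L^2_{X,e}$. For an integer $m\ge1$, consider the following conditions, in which $N$ is standard normal.

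(IR1) $L^2_{X,e}$ is sufficient.

(IR2)$_m$ If $\eta\in L_X^2$ is a unit vector orthogonal to $L^2_{X,e}$, then $E|\eta|^m<\infty$ and $E(\eta^k|\xi)=EN^k$ a.s. for $1\le k\le m$.

(M)$_m$ $\sup_tE|X_t|^\nu<\infty$, where $\nu=\max(4,2m)$.

(ID) No subspace of dimension at most $p$, other than $L^2_{X,e}$, is sufficient.

Condition (IR2)$_1$ is the linearity condition. Condition (IR2)$_2$ adds the constant variance assumption of second-order methods [Cook and Weisberg (1991)]. A Gaussian process satisfies (IR2)$_m$ for every $m$. Condition (ID) says that the target is identifiable.

Theorem 11 of Hsing and Ren (2009) gives consistency in $L_X^2$ under (IR1), (IR2)$_1$, (M)$_1$, coverage, and conditions on the design and the spectrum. Remark (a) in their Section 3 proposes extending the theory to models without coverage. We find exactly how far such an extension can go.

We define a subspace $\mathcal S_m\subseteq L^2_{X,e}$ that is determined by the law of $(\xi,Y)$. It contains the inverse regression space and can be larger. One estimator recovers $\mathcal S_m$ in every model satisfying (IR1), (IR2)$_m$ and (M)$_m$. If $R$ has infinite rank, no estimator of bounded dimension recovers any further direction in all these models, even if (ID) is added and both $R$ and the law of $(\xi,Y)$ are known. For instance, in the single-index model with additive normal errors and $m=1$, some method is consistent if and only if the inverse regression curve is nonzero.

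The lower bounds are pointwise. Each estimator fails at a fixed model that does not change with the sample size.

Most of the functional literature uses indices $\int\beta X$ with $\beta\in L^2[0,1]$, following Ferré and Yao (2003). In that setting Lian and Li (2014) study a second-order method, and Chen et al. (2023) obtain minimax rates under linearity and coverage. Yang and Xu (2022) use distance covariance, assuming that the indices are independent of their orthogonal complement. The restriction to integrals matters: we show that our obstruction vanishes under it.

The iteration defining $\mathcal S_m$ has precedents. Cook and Li (2002) reuse directions already found, and Shin et al. (2014) replace a binary response by its conditional probability. The closest constructions are the subspace filtrations of Troiani et al. (2024) and Damian, Lee and Bruna (2025). These describe computational barriers for Gaussian vectors, whereas the barrier here applies to every measurable procedure.

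The gap between identifiability and consistent estimability goes back to Le Cam and Schwartz (1960). Sutherland (2026) proves a pointwise impossibility theorem for testing conditional independence when the conditional laws are unrestricted. In our results the link is known. Cahill, Casazza and Daubechies (2016) show that phase retrieval in infinite dimensions is not uniformly stable, which does not by itself preclude consistency.

Section 2 describes the models and estimators, and Section 3 introduces $\mathcal S_m$. The main results are stated in Section 4 and illustrated in Section 5. All proofs are in Section 6.

We consider consistency only. The estimator that attains the boundary is a theoretical device, and we give no rate for it. The processes in the lower bounds are non-Gaussian and are built for the purpose.

**2. Models and estimators.** Fix a dense sequence $t_1,t_2,\dots$ in $T$. The variables $X_{t_j}$ span a dense subspace of $L_X^2$ and generate $\sigma(X)$ up to null sets. Loève's isometry $\Psi_X\eta=E(\eta X_\cdot)$ maps $L_X^2$ onto the reproducing kernel Hilbert space (RKHS) $\mathcal H_R$.

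Suppose that $\dim\mathcal H_R=\infty$. Gram–Schmidt orthogonalization of the functions $R(\cdot,t_j)$ gives an orthonormal basis $e_1,e_2,\dots$ of $\mathcal H_R$. With $x_k=\Psi_X^{-1}e_k$,

$$X_t=\sum_{k\ge1}x_ke_k(t).\tag{1}$$

Each $x_k$ is a finite linear combination of the $X_{t_j}$, with coefficients that depend only on $R$. Conversely, any centered orthonormal sequence $x=(x_k)$ defines by (1) a process with covariance $R$. Thus, when $R$ is known, observing a complete curve means observing $x$. Both $L_X^2$ and $\mathcal H_R$ are then identified with $\ell^2$.

DEFINITION 1. An *estimator of dimension at most $d$* is a sequence $\widehat D_n$ of subspaces of $L_X^2$, each spanned by $d$ vectors whose coefficients are Borel functions of $n$ i.i.d. copies of $(X,Y)$. It *recovers* $\eta\in L_X^2$ if $\operatorname{dist}(\eta,\widehat D_n)\to0$ in probability.

Some bound on the dimension is needed, since $\operatorname{span}\{X_{t_1},\dots,X_{t_n}\}$ approximates everything. Our lower bounds allow any fixed $d$.

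Write $\Pi_D$ for the orthogonal projection onto $D$. For finite-dimensional $D$, put

$$\tau(D,H)=\operatorname{tr}(\Pi_D\Pi_H),$$

the sum of the squared cosines of the principal angles between $D$ and $H$. This increases with $H$, and for mutually orthogonal $H_1,H_2,\dots$,

$$\sum_i\tau(D,H_i)\le\dim D.\tag{2}$$

DEFINITION 2. A law $Q$ of a pair $(\xi,Y)\in\mathbb R^p\times\mathbb R$ is *admissible* if $E\xi=0$, $E\xi\xi^T=I$, $E|\xi|^\nu<\infty$, and no proper subspace of $\operatorname{span}\{\xi_1,\dots,\xi_p\}$ makes $Y$ and $\xi$ conditionally independent. The class $\mathcal P_m(R,Q)$ consists of the models $(X,\xi,Y)$ with covariance $R$ and $(\xi,Y)\sim Q$ that satisfy (IR1), (IR2)$_m$, (M)$_m$ and (ID).

Under (IR1) and (IR2)$_1$,

$$E(X_t|Y)=\sum_{a=1}^pE(X_t\xi_a)E(\xi_a|Y).\tag{3}$$

This is continuous in $t$, so condition (IR3) of Hsing and Ren (2009) holds throughout $\mathcal P_m(R,Q)$.

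**3. The iterated inverse regression space.** Assume (IR1), (IR2)$_m$ and (M)$_m$. Encode the conditional law of the response by

$$U=(U_y)_{y\in\mathbb Q},\qquad U_y=P(Y\le y|X)=P(Y\le y|\xi).$$

A subspace $D$ is sufficient if and only if $U$ is a.s. a function of the variables in $D$.

DEFINITION 3. A subspace $S\subseteq L^2_{X,e}$ is *$m$-closed* if every unit vector $\eta\in L^2_{X,e}\ominus S$ satisfies

$$E(\eta^k|U,S)=EN^k\quad\text{a.s.},\qquad 1\le k\le m.\tag{4}$$

The space $L^2_{X,e}$ itself is $m$-closed. To construct the smallest such space, let $\Pi$ be the projection of $L^2(\Omega,\mathcal F,P)$ onto $L_X^2$. For a bounded random variable $g$ and a monomial $F=X_{s_1}\cdots X_{s_k}$, with $0\le k<m$ and $s_i\in\{t_1,t_2,\dots\}$, define

$$\zeta_{g,F}=\Pi(gF)-\sum_{j=1}^kE\Big(g\prod_{i\ne j}X_{s_i}\Big)X_{s_j}.\tag{5}$$

For $m=1$ this is simply $\Pi g$. Starting from $V_0=\{0\}$, let $V_{r+1}$ be spanned by $V_r$ and all $\zeta_{g,F}$ with $g$ measurable with respect to $\sigma(U,V_r)$.

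PROPOSITION 1. *There is a smallest $m$-closed subspace $\mathcal S_m$, and $\mathcal S_m=V_p$.*

REMARKS. (a) Definition 3 involves only the law $Q$ of $(\xi,Y)$. Hence $\{c\in\mathbb R^p:c^T\xi\in\mathcal S_m\}$ is determined by $Q$. It is defined for every admissible $Q$: in (1), take $x$ to be $\xi$ followed by independent normal variables.

(b) Inverse regression estimates the span of the variables $\Pi I(Y\le y)=\Pi U_y$, which lies in $V_1$. So coverage implies $\mathcal S_m=L^2_{X,e}$. The converse fails, as Example 3 shows.

**4. Estimation and its limits.** The first result requires no knowledge of $R$ or $Q$.

THEOREM 2. *Given $p$, $m$ and any sequence $J_n\to\infty$, there is an estimator of dimension at most $p$, based on $Y_i$ and $X_{i,t_j}$ for $i\le n$ and $j\le J_n$, that recovers every element of $\mathcal S_m$ in every model satisfying* (IR1), (IR2)$_m$ *and* (M)$_m$.

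The main result says that the rest of the index space can be missed almost entirely.

THEOREM 3. *Let $\dim\mathcal H_R=\infty$, and let $Q$ be admissible with $\mathcal S_m\ne L^2_{X,e}$. Let $\widehat D_n$ be any estimator of bounded dimension, which may use $R$, $Q$ and the complete curves. For every $\delta>0$ there is a model in $\mathcal P_m(R,Q)$ for which*

$$\liminf_{n\to\infty}E\,\tau(\widehat D_n,\ L^2_{X,e}\ominus\mathcal S_m)\le\delta.\tag{6}$$

*The model can be chosen to have two further properties:*

(a) *Every finite-dimensional sufficient subspace contains $L^2_{X,e}$.*

(b) *If $r\ge2$ and $E|\xi|^r<\infty$, then $(E|\eta|^r)^{1/r}\le C\|\eta\|$ for all $\eta\in L_X^2$, where $C$ depends only on $r$ and $Q$.*

COROLLARY 4. *Let $\dim\mathcal H_R=\infty$, let $Q$ be admissible and let $c\in\mathbb R^p$. Some estimator of bounded dimension recovers $c^T\xi$ throughout $\mathcal P_m(R,Q)$ if and only if $c^T\xi\in\mathcal S_m$.*

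To prove Theorem 3, we resample the indices outside $\mathcal S_m$ infinitely many times, conditionally on $(U,\mathcal S_m)$. Every copy explains $Y$ equally well, and (4) ensures that the copies do not violate (IR2)$_m$. Exactly one copy belongs to $L_X^2$, while the others are at positive distances from it. No estimator can always find that copy.

Theorem 3 leaves two possibilities open. Knowing the law of $X$ might help. Also, the convergence in Theorem 11 of Hsing and Ren (2009) is an iterated limit, first in $n$ and then in a tuning parameter, which is a weaker requirement than consistency. The next result excludes both possibilities for $m=1$ and even links.

THEOREM 5. *Let $\dim\mathcal H_R=\infty$. There exist a process $X$ with covariance $R$ and $\sup_tE|X_t|^r<\infty$ for all $r$, and a set $\Xi\subset L_X^2$ of standard normal variables, with the following properties. Let $\ell$ be continuous, even and nonconstant, and let $\varepsilon$ be standard normal and independent of $X$.*

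(a) *For every $\xi\in\Xi$, the model $Y=\ell(\xi)+\varepsilon$ satisfies* (IR1), (IR2)$_1$ *and* (ID).

(b) *Let $h\ge0$, and let $\widehat D_{n,k_1,\dots,k_h}$ be estimators with a common bound on their dimensions. They may depend on $\ell$ and on the law of $X$. For every $\delta>0$ there is a $\xi\in\Xi$ for which*

$$\liminf_{k_1\to\infty}\cdots\liminf_{k_h\to\infty}\ \liminf_{n\to\infty}E\,\tau(\widehat D_{n,k_1,\dots,k_h},\operatorname{span}\{\xi\})\le\delta.$$

Both lower bounds depend on the freedom of the indices to range over $L_X^2$. The next result, a sieve argument of the classical kind, makes this precise.

PROPOSITION 6. *Fix $R$, an admissible $Q$ and a $\sigma$-compact set $\mathcal K\subseteq\mathcal H_R$. There is an estimator of dimension at most $p$ that recovers all of $L^2_{X,e}$ in every model with covariance $R$ and $(\xi,Y)\sim Q$ that satisfies* (IR1), (ID) *and $\Psi_X\xi_a\in\mathcal K$ for $1\le a\le p$.*

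REMARKS. (a) If $\mathcal H_R$ is finite-dimensional, one may take $\mathcal K=\mathcal H_R$. The rank assumption in Theorems 3 and 5 is therefore necessary.

(b) The set $\{R(\cdot,t):t\in T\}$ is compact in $\mathcal H_R$, and so is its closed absolutely convex hull. Hence Proposition 6 covers all indices $\int X\,d\mu$ with $\mu$ a finite signed measure. These include $L^2$ inner products and finite combinations of point values.

**5. Examples.** In each example $Y=\ell(\xi)+\varepsilon$, with $\varepsilon$ standard normal and independent of $X$. Then $U$ and $\ell(\xi)$ generate the same $\sigma$-field. We assume that $\dim\mathcal H_R=\infty$ and that $Q$ is admissible.

EXAMPLE 1. Let $p=1$. Since $E(\xi e^{iuY})=e^{-u^2/2}E(\xi e^{iu\ell(\xi)})$, we have $E(\xi|U)=0$ if and only if $E(\xi|Y)=0$. By (3) and Corollary 4, the index can be estimated throughout $\mathcal P_1(R,Q)$ exactly when the inverse regression curve is nonzero.

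In particular, let $Y=\xi^2+\varepsilon$ with $\xi$ standard normal, and let $R(s,t)=\min(s,t)$ on $[0,1]$. The possible indices are $\int f\,dX$ with $\int f^2=1$. No consistent estimator exists, although the processes in Theorem 3 have continuous versions, by part (b) and Kolmogorov's criterion. A consistent estimator does exist if $f$ is known to have bounded variation.

EXAMPLE 2. Let $\xi\sim N(0,I_2)$ and $\ell(\xi)=\xi_1+\xi_2^2$. By symmetry, $\operatorname{span}\{\xi_1\}$ is $1$-closed. The zero space is not, because $E(\xi_1\ell(\xi))=1$. Thus $\mathcal S_1=\operatorname{span}\{\xi_1\}$. Since $\xi_2^2$ is a function of $(U,\xi_1)$, we have $\mathcal S_2=L^2_{X,e}$. The second index can be estimated under (IR2)$_2$, but not under linearity alone.

EXAMPLE 3. Let $\xi\sim N(0,I_2)$ and $\ell(\xi)=I(\xi_1>\xi_2^3)$. Here $U$ takes two values. The inverse regression space and $V_1$ are both spanned by a unit vector $A=a\xi_1-b\xi_2$ with $a,b>0$. Let $B=b\xi_1+a\xi_2$. For large values of $A$, the set $\{\xi_1>\xi_2^3\}$ is a half-line in $B$, so $E(B|U,A)\ne0$. Hence $\mathcal S_1=L^2_{X,e}$, and Theorem 2 recovers both indices although coverage fails.

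EXAMPLE 4. Let $\xi$ be standard normal and fix $m$. Lyapunov's convexity theorem gives a Borel set $C$ with $E\{\xi^kI(\xi\in C)\}=\frac12E\xi^k$ for $0\le k\le m$. For $\ell=I_C$ we get $\mathcal S_m=\{0\}$. So no finite order of normal conditional moments makes every single-index model estimable.

**6. Proofs.**

PROOF OF PROPOSITION 1. By linearity, the variables $E(X_t|\xi)$ span $L^2_{X,e}$, so $E|\xi|^\nu<\infty$. With (IR2)$_m$ this gives $L_X^2\subseteq L^m$, and the inclusion is continuous by the closed graph theorem. For bounded $g$ and $0\le k<m$, the form

$$\Lambda_g(\eta;\eta_1,\dots,\eta_k)=E\Big[g\Big(\eta\prod_{i}\eta_i-\sum_jE(\eta\eta_j)\prod_{i\ne j}\eta_i\Big)\Big]$$

is therefore continuous and multilinear on $L_X^2$. By (5), $E(\zeta_{g,F}\,\eta)=\Lambda_g(\eta;X_{s_1},\dots,X_{s_k})$.

Let $S$ be $m$-closed and put $\mathcal A=\sigma(U,S)\subseteq\sigma(\xi)$. Then (4) holds for every unit vector $\eta\in L_X^2\ominus S$. To see this, split $\eta$ into its parts in $L^2_{X,e}\ominus S$ and $L_X^2\ominus L^2_{X,e}$, expand the $k$th power, and condition first on $\xi$. By polarization, the mixed moments of order at most $m$ of elements of $L_X^2\ominus S$, given $\mathcal A$, equal those of a centered Gaussian family with the same covariances.

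Now split each $\eta_j$ into its part in $S$, which is $\mathcal A$-measurable, and its part orthogonal to $S$. Gaussian integration by parts, applied conditionally, gives $\Lambda_g(\eta;\eta_1,\dots,\eta_k)=0$ whenever $\eta\perp S$ and $g$ is $\mathcal A$-measurable. Thus $\zeta_{g,F}\in S$ for such $g$. By induction, every $V_r$ lies in every $m$-closed space. In particular $\dim V_r\le p$, and so $V_{p+1}=V_p$.

It remains to show that $V_p$ is $m$-closed. Let $\eta\perp V_p$ be a unit vector and let $g$ be bounded and $\sigma(U,V_p)$-measurable. Then $\eta$ is orthogonal to every $\zeta_{g,F}$. By multilinearity and continuity, $\Lambda_g(\eta;\eta,\dots,\eta)=0$. Hence $E(\eta|U,V_p)=0$ and

$$E(\eta^{k+1}|U,V_p)=kE(\eta^{k-1}|U,V_p),\qquad1\le k<m,$$

which implies (4). $\square$

PROOF OF THEOREM 2. We construct a countable spanning set for $\mathcal S_m$, estimate its members, and select $p$ of them.

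(a) *A spanning set.* Let $\mathcal Z_0=\emptyset$. Form $\mathcal Z_{r+1}$ by adding to $\mathcal Z_r$ all $\zeta_{g,F}$ in which $g$ is the sine or cosine of a finite rational combination of the $U_y$ and the members of $\mathcal Z_r$.

We claim that $\mathcal Z_r$ spans $V_r$. Assume this for $r$. For fixed $\eta$ and $F$, we have $E(\zeta_{g,F}\,\eta)=E(gH)$ with $H$ integrable and free of $g$. If this vanishes for the trigonometric $g$ above, Fourier uniqueness gives $E(H|U,V_r)=0$. It then vanishes for every bounded $\sigma(U,V_r)$-measurable $g$, which proves the claim for $r+1$.

The formulas defining the members of $\mathcal Z_p$ form a countable list that does not depend on the model. Enumerate the members accordingly as $\zeta_1,\zeta_2,\dots$. Split the sample into $p+2$ batches of nearly equal size.

(b) *Estimating $U_y$.* Partition $\mathbb R$ into $(-\infty,-k)$, $[k,\infty)$ and the dyadic intervals of length $2^{-k}$ between them. Applying this to $X_{t_1},\dots,X_{t_k}$ gives a partition with $N_k=(k2^{k+1}+2)^k$ cells. These partitions are nested and generate $\sigma(X)$. Choose $k=k_n\to\infty$ with $k_n\le J_n$ and $N_{k_n}=o(n)$.

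Estimate $U_y$ by the frequency of $\{Y\le y\}$ within each cell in the first batch, using zero for empty cells. The expected $L^1$ distance to the true cellwise probability is $O(\sqrt{N_k/n})$. By martingale convergence, $\widehat U_y\to U_y$ in probability. Here and below, estimated functions are evaluated at a fresh copy of $X$.

(c) *Estimating $\zeta_{g,F}$.* Suppose earlier batches provide $\widehat g\to g$ in probability, with $|\widehat g|\le1$. In the next batch, regress $\widehat gF$ on $\mathbf X=(X_{t_1},\dots,X_{t_k})^T$ by least squares over $|\beta|_1\le k$. The part of the criterion that depends on $\beta$ is the sample mean of

$$(\beta^T\mathbf X)^2-2\widehat gF\beta^T\mathbf X.$$

By (M)$_m$ and Chebyshev's inequality, it differs from its conditional expectation by $O_p(k^3/\sqrt n)=o_p(1)$, uniformly in $\beta$. Therefore

$$\|\widehat\beta^T\mathbf X-\Pi(\widehat gF)\|^2\le\inf_{|\beta|_1\le k}\|\beta^T\mathbf X-\Pi(\widehat gF)\|^2+o_p(1).$$

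Dominated convergence gives $\|(\widehat g-g)F\|\to0$ in probability. The feasible sets increase to a dense subset of $L_X^2$, so $\|\widehat\beta^T\mathbf X-\Pi(gF)\|\to0$ in probability. Sample means consistently estimate the other coefficients in (5).

Using one batch for each of the $p$ stages, we obtain $\|\widehat\zeta_j-\zeta_j\|\to0$ in probability for every $j$. An estimate whose formula involves an unobserved point is set to zero.

(d) *Selection.* Let $\|\cdot\|_n$ be the empirical norm of the last batch. By Markov's inequality and the law of large numbers, the empirical inner products of the $\widehat\zeta_j$ converge in probability to the inner products of the $\zeta_j$. Replace $\widehat\zeta_j$ by $2^{-j}\widehat\zeta_j/(1+\|\widehat\zeta_j\|_n)$, and rescale $\zeta_j$ in the same way with the true norm. Select $j_1,\dots,j_p\le n$ successively, each time maximizing the empirical distance from $\widehat\zeta_j$ to the span of those already selected. Let $\widehat D_n$ be the span of the selected variables.

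Put $q=\dim\mathcal S_m$. Fix $a<q$ and labels $j_1,\dots,j_a$ of linearly independent $\zeta_j$. The largest distance $\delta$ from a $\zeta_j$ to their span is positive. The empirical distances converge for each $j$ and are at most $2^{-j}$. Hence, with probability tending to one, the label that follows $j_1,\dots,j_a$ belongs to the finite set of $j$ whose true distance is at least $\delta/2$.

By induction, with probability tending to one, $(j_1,\dots,j_q)$ belongs to a fixed finite set of tuples that label bases of $\mathcal S_m$. The conclusion follows from (c). $\square$

We next construct the models for Theorem 3. After a rotation, write $\xi=(A,B)$, where $A$ spans $\mathcal S_m$ and $B$ has dimension $s\ge1$. Under $Q$, $U=u(A,B)$ for a Borel function $u$. Put $W=(U,A)$.

Given $W$, draw $B_1,B_2,\dots$ independently from the conditional law of $B$, and independently draw $Y$ from the distribution encoded by $U$. For every $i$,

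$$U=u(A,B_i)\quad\text{a.s.}\qquad\text{and}\qquad(A,B_i,Y)\sim Q.\tag{7}$$

Since $E(B_i|W)=0$, the components of $A,B_1,B_2,\dots$ are orthonormal.

Let $N_{ij}$ and $N'_{ij}$ be i.i.d. $N(0,I_s)$ vectors, independent of these variables. Define

$$C_{i0}=B_i,\qquad I_{ij}=\frac{C_{i,j-1}+N_{ij}}{\sqrt2},\qquad C_{ij}=\frac{C_{i,j-1}-N_{ij}}{\sqrt2}.$$

Each step is an orthogonal transformation. So the components of the $I_{ij}$ are orthonormal, and

$$B_i=\sum_{j\ge1}2^{-j/2}I_{ij}.\tag{8}$$

For an array $\omega\in\{0,1\}^{\mathbb N\times\mathbb N}$, put $Z_{ik}=I_{ij}$ if $\omega_{ik}$ is the $j$th one in row $i$, and put $Z_{ik}=N'_{ik}$ if $\omega_{ik}=0$. List the components of $A$ and of the $Z_{ik}$ as $z_1,z_2,\dots$, in an order that does not depend on $\omega$. Let $\mathcal L_\omega$ be their closed span. Call $\omega$ *proper* if exactly one row, denoted by $i(\omega)$, contains infinitely many ones.

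LEMMA 7. *Let $\omega$ be proper. Let $X$ have covariance $R$ and $L_X^2=\mathcal L_\omega\oplus\mathcal G_0$, where $\mathcal G_0$ is a space of centered jointly normal variables independent of all those above. With $\xi=(A,B_{i(\omega)})$, the model belongs to $\mathcal P_m(R,Q)$ and has properties* (a) *and* (b) *of Theorem 3.*

PROOF. By (8), the components of $\xi$ lie in $L_X^2$. By (7), $(\xi,Y)\sim Q$ and (IR1) holds. Every $\eta\in L_X^2$ has an orthogonal expansion

$$\eta=a^TA+\sum_ib_i^TB_i+\gamma(\eta),\tag{9}$$

where the variables $\gamma(\eta)$ are jointly normal and independent of $\mathcal B=\sigma(W,B_1,B_2,\dots)$.

The terms $b_i^TB_i$ are martingale differences. Burkholder's and Minkowski's inequalities give

$$\Big\|\sum_ib_i^TB_i\Big\|_{L^r}\le C_r(E|B|^r)^{1/r}\Big(\sum_i|b_i|^2\Big)^{1/2}.$$

This proves (b) and (M)$_m$.

If $\eta\perp L^2_{X,e}$, then $a=0$ and $b_{i(\omega)}=0$. Given $\xi$, or equivalently $(W,B_{i(\omega)})$, the remaining terms in (9) are independent. By (4), each has the conditional moments, up to order $m$, of a centered normal variable with its unconditional variance. So do their finite sums, and (b) allows passage to the limit. Thus (IR2)$_m$ holds.

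Next we show that

$$\gamma(\eta)=0\quad\Longrightarrow\quad\eta\in L^2_{X,e}.\tag{10}$$

The contributions to $\gamma(\eta)$ from $\mathcal G_0$, from the $N'_{ik}$ and from different rows are orthogonal, so each must vanish. The normal part of $I_{ij}$ is $N_{ij}/\sqrt2$ plus a combination of $N_{i1},\dots,N_{i,j-1}$. By this triangular structure, a row with finitely many ones contributes nothing to $\eta$. The contribution of row $i(\omega)$ has no normal part, and so has the form $b^TB_{i(\omega)}$. This proves (10).

Let $D$ be finite-dimensional and sufficient. Choose a basis $(\eta',\eta'')$ of $D$ in which the vector $\eta'$ is a basis of $D\cap L^2_{X,e}$. By (10), the components of $\gamma(\eta'')$ are linearly independent. Given $\mathcal B$, the vector $\eta''$ therefore has a positive Lebesgue density.

Write $U_y=h_y(\eta',\eta'')$ with $0\le h_y\le1$. Since $U_y$ and $\eta'$ are $\mathcal B$-measurable, almost surely $h_y(\eta',v)=U_y$ for Lebesgue-almost every $v$. Integrating against a fixed probability density in $v$ shows that $U_y$ is a function of $\eta'$. Admissibility of $Q$ now gives $D\cap L^2_{X,e}=L^2_{X,e}$. This proves (a), and (ID) follows. $\square$

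The next lemma hides a coordinate among many normal ones, so that complete curves give no advantage. Spreading a signal over a random direction is a standard device in testing [cf. Ingster, Tsybakov and Verzelen (2010)].

LEMMA 8. *For $v\in\mathbb R^n$, let $\mu_{M,v}$ be the law of $O\binom{v^T}{G}$, where $G$ is an $M\times n$ standard normal matrix and $O$ is an independent Haar orthogonal matrix of order $M+1$. For fixed $n$ and $L$,*

$$\sup_{|v|\le L}d_{\rm TV}(\mu_{M,v},\mu_{M,0})\to0\qquad\text{as }M\to\infty.$$

PROOF. Given $G$, the law depends only on the Gram matrix $vv^T+S$, where $S=G^TG$. It is enough to compare the laws of $vv^T+S$ and $S$. For $M>n+1$, the Wishart density of $S$ is proportional to $(\det S)^{(M-n-1)/2}e^{-\operatorname{tr}S/2}$. The likelihood ratio is thus

$$\rho_v(S)=(1-v^TS^{-1}v)_+^{(M-n-1)/2}e^{|v|^2/2}.$$

Since $S/M\to I$ in probability, $\sup_{|v|\le L}|\rho_v(S)-1|\to0$ in probability. The total variation distance between the two laws is $E(1-\rho_v(S))_+$. $\square$

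The following argument adapts the locking sequences of Blum and Blum (1975).

LEMMA 9. *Let $a_n(i,\omega)\ge0$ be defined for all arrays $\omega$, with $\sum_ia_n(i,\omega)\le d$. Suppose that $a_n(\cdot,\omega)$ depends only on the entries of $\omega$ in a finite set $E_n$. Then for every $\delta>0$ there is a proper $\omega$ with $\liminf_na_n(i(\omega),\omega)\le\delta$.*

PROOF. A *pattern* specifies finitely many whole rows and finitely many other entries, and contains finitely many ones. A row is *open* if it is not wholly specified.

Suppose that the conclusion is false. We claim that, for each pattern $c$ and open row $i$, there are a pattern $c'\supseteq c$ and an $n_0$ such that

$$a_n(i,\omega)>\delta\qquad\text{for all }n\ge n_0\text{ and all arrays }\omega\supseteq c'.\tag{11}$$

If not, construct patterns $c=c_0\subseteq c_1\subseteq\cdots$, all with row $i$ open, as follows. Given $c_{l-1}$, choose $n_l\ge l$ and $\omega\supseteq c_{l-1}$ with $a_{n_l}(i,\omega)\le\delta$. Add the entries of $\omega$ in $E_{n_l}$. Then add a new one in row $i$. If $l\ne i$, fill the rest of row $l$ with zeros. The union of these patterns, completed by zeros, is proper with infinite row $i$. It satisfies $a_{n_l}(i,\cdot)\le\delta$ for all $l$, contrary to our supposition. This proves the claim.

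Every pattern has infinitely many open rows. Apply (11) successively to more than $d/\delta$ distinct rows. An array extending the last pattern has $\sum_ia_n(i,\omega)>d$ for large $n$, which is impossible. $\square$

PROOF OF THEOREM 3. By Lemma 8, choose $M_k$ so that

$$d_{\rm TV}(\mu_{M_k,v},\mu_{M_k,0})\le2^{-k}\qquad\text{for }n\le k,\ v\in\mathbb R^n,\ |v|^2\le k2^k.$$

Take new independent standard normal variables $G_{kl}$ and orthogonal matrices $O=(O_k)$. Let $x$ be the concatenation of the blocks

$$O_k(z_k,G_{k1},\dots,G_{kM_k})^T,\qquad k\ge1,$$

and define $X$ by (1). This gives a law of $(X,Y)$ for every $(\omega,O)$. Lemma 7 applies whenever $\omega$ is proper.

Let $H_i\subset\ell^2$ be the coordinate subspace of the blocks whose $z_k$ comes from row $i$. These spaces are mutually orthogonal and do not depend on $(\omega,O)$. For proper $\omega$, (8) gives

$$L^2_{X,e}\ominus\mathcal S_m\subseteq H_{i(\omega)}.\tag{12}$$

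Now draw the $O_k$ independently from Haar measure, once for the whole sample. Condition on the $n$ copies of $(z,Y)$, and let $v_k\in\mathbb R^n$ collect the copies of $z_k$. The observed blocks are then independent, with laws $\mu_{M_k,v_k}$. Since $E|v_k|^2=n$, we have $P(|v_k|^2>k2^k)\le2^{-k}$ for $k>n$. Replacing $\mu_{M_k,v_k}$ by $\mu_{M_k,0}$ for all $k>n$ therefore changes the law of the data by at most $2^{1-n}$ in total variation.

Let $a_n(i,\omega)$ be the expectation of $\tau(\widehat D_n,H_i)$ under the modified law. This law depends on $\omega$ only through the law of $(z_1,\dots,z_n,Y)$, and hence only through a fixed finite set of entries. By (2), $\sum_ia_n(i,\omega)\le d$, where $d$ bounds the dimension of the estimator. Take the proper $\omega$ given by Lemma 9. By Fatou's lemma,

$$\int\liminf_nE_{\omega,O}\,\tau(\widehat D_n,H_{i(\omega)})\,dO\le\liminf_n\{a_n(i(\omega),\omega)+d2^{1-n}\}\le\delta.$$

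The integrand is thus at most $\delta$ for some fixed $O$. With (12), this proves (6). $\square$

PROOF OF COROLLARY 4. Sufficiency follows from Theorem 2. For necessity, let $\eta=c^T\xi$ be a unit vector, put $H=L^2_{X,e}\ominus\mathcal S_m$, and suppose that $b=\|\Pi_H\eta\|>0$. The number $b$ depends only on $c$ and $Q$. In any model in which $\eta$ is recovered,

$$\tau(\widehat D_n,H)\ge\|\Pi_H\Pi_{\widehat D_n}\eta\|^2\to b^2\quad\text{in probability}.$$

This contradicts (6) for $\delta<b^2$. $\square$

We turn to Theorem 5. Let $\Sigma$ be the set of nonempty finite sequences of positive integers. Write $|\sigma|$ for the length of $\sigma$, and $\sigma^-$ for $\sigma$ without its last entry. A *tree* is a subset of $\Sigma$ that contains the nonempty initial segments of its members. The trees form a closed subset $\Theta$ of $\{0,1\}^\Sigma$. A *branch* of $\theta$ is an infinite sequence $\alpha$ whose initial segments $\alpha|l$, $l\ge1$, all lie in $\theta$. Let $\Theta_1$ be the set of trees with exactly one branch, denoted by $\alpha(\theta)$.

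Let the $b_\sigma$ be independent and uniform on $[1-2^{-|\sigma|},1]$, and put $b_\emptyset=0$. Using independent uniform variables $u_\sigma$, generate signs $r_\sigma$ with conditional means $b_{\sigma^-}$. Put $s_\emptyset=1$, $s_\sigma=s_{\sigma^-}r_\sigma$ and $\kappa_l=\prod_{i>l}(1-2^{-i-1})$. For $|\sigma|=l$, define

$$\Delta_\sigma=\kappa_ls_\sigma b_\sigma-\kappa_{l-1}s_{\sigma^-}b_{\sigma^-}=\kappa_ls_{\sigma^-}(r_\sigma b_\sigma-b_{\sigma^-}Eb_\sigma).\tag{13}$$

This variable involves only the pairs $(b,u)$ at initial segments of $\sigma$, and it integrates to zero over $(b_\sigma,u_\sigma)$. Hence the $\Delta_\sigma$ are centered and orthogonal. They are also bounded and nonzero. Along any infinite sequence $\alpha$, the Borel–Cantelli lemma shows that $s_{\alpha|l}$ is eventually constant. Its limit $s_\alpha$ is a symmetric sign, and

$$s_\alpha=\sum_{l\ge1}\Delta_{\alpha|l}\quad\text{in }L^2.\tag{14}$$

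Independently, take i.i.d. standard normal variables $N_0$ and $N_\sigma$, $\sigma\in\Sigma$, with closed span $\mathcal G$. Fix positive weights $w_0,w_\sigma$ whose squares sum to one, and put

$$G_\theta=w_0N_0+\sum_\sigma w_\sigma\{2I(\sigma\in\theta)-1\}N_\sigma,$$

$$\mathcal G_\sigma=\{G\in\mathcal G:E(GN_\sigma)/w_\sigma=E(GN_0)/w_0\}.$$

Then $G_\theta$ is standard normal, the map $\theta\mapsto G_\theta$ is continuous in $L^2$, and

$$G_\theta\in\mathcal G_\sigma\iff\sigma\in\theta.\tag{15}$$

Let $\mathcal G'$ be the closed span of a further independent standard normal sequence, and set

$$\mathcal L=\mathcal G'\oplus\bigoplus_{\sigma\in\Sigma}\Delta_\sigma\mathcal G_\sigma,\qquad\xi_\theta=s_{\alpha(\theta)}G_\theta\quad(\theta\in\Theta_1).$$

Each $\xi_\theta$ is standard normal, and it belongs to $\mathcal L$ by (14) and (15).

LEMMA 10. *Let $L_X^2=\mathcal L$ and $\theta\in\Theta_1$, and let $\ell$ be continuous, even and nonconstant. The model $Y=\ell(\xi_\theta)+\varepsilon$ satisfies* (IR1), (IR2)$_1$ *and* (ID).

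PROOF. Condition (IR1) is immediate. Write $\alpha=\alpha(\theta)$. A centered function of the symmetric sign $s_\alpha$ is a multiple of $s_\alpha$. Thus, for $G\in\mathcal G_\sigma$,

$$E(\Delta_\sigma G|s_\alpha,G_\theta)=E(\Delta_\sigma s_\alpha)E(GG_\theta)\,\xi_\theta.$$

Since $\mathcal G'$ is independent of $\xi_\theta$, (IR2)$_1$ follows.

Suppose that $\operatorname{span}\{\eta\}$ is sufficient. Then $\ell(G_\theta)=f(\eta)$ a.s. for some Borel function $f$. We show in three steps that $\eta$ is a multiple of $\xi_\theta$.

(a) Write $\eta=G'+\sum_\sigma\Delta_\sigma(a_\sigma G_\theta+G_\sigma^\perp)$, where the bracket lies in $\mathcal G_\sigma$ and $G_\sigma^\perp\perp G_\theta$. Then $\eta=cG_\theta+\eta^\perp$, with $c=\sum_\sigma a_\sigma\Delta_\sigma$. Given all the pairs $(b,u)$, the variable $\eta^\perp$ is centered normal and independent of $G_\theta$.

If its conditional variance were positive with positive probability, then for almost every $v$ the function $f$ would equal $\ell(v)$ almost everywhere. This would make $\ell$ constant. Hence $\eta^\perp=0$, and by orthogonality every $G_\sigma^\perp$ vanishes. By (15), $a_\sigma=0$ for $\sigma\notin\theta$.

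(b) For almost every value of $c$, we have $f(cv)=\ell(v)$ for almost every $v$. Such a value is nonzero. If $c_1$ and $c_2$ are two such values, continuity gives $\ell(v/c_1)=\ell(v/c_2)$ for all $v$. If $|c_1|\ne|c_2|$, iteration gives $\ell\equiv\ell(0)$. So the law of $c$ is carried by two points.

(c) Suppose that $a_\sigma\ne0$ for some $\sigma$ that is not an initial segment of $\alpha$. No branch of $\theta$ passes through $\sigma$. We can therefore choose such a $\sigma$ whose proper extensions all have zero coefficients. With all the other independent variables fixed, $c$ is then affine in $b_\sigma$, with nonzero slope $a_\sigma\kappa_{|\sigma|}s_\sigma$. Its law has no atoms, which contradicts (b).

Thus $c=\sum_la_l\Delta_{\alpha|l}$. Fix $l$, and condition on all the signs $r_{\alpha|i}$ and on the $b_{\alpha|i}$ with $i\ne l$. The variable $b_{\alpha|l}$ has a conditional density, proportional to $1+r_{\alpha|(l+1)}b$ on its range. By (13), $c$ is affine in this variable, with slope $(a_l-a_{l+1})\kappa_ls_{\alpha|l}$. By (b), $a_l=a_{l+1}$. Now (14) gives $\eta=a_1\xi_\theta$. $\square$

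We use two facts from descriptive set theory [Kechris (1995), Theorems 13.7 and 22.3]. First, every Borel subset of a Polish space is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous bijection. Second, let $\mathcal C=\{0,1\}^{\mathbb N}$. For every countable ordinal $\lambda\ge1$ and separable metrizable space $E$, some subset of $\mathcal C\times E$ of additive Borel class $\boldsymbol\Sigma^0_\lambda$ has every $\boldsymbol\Sigma^0_\lambda$ subset of $E$ as a section. The next lemma follows by the usual diagonal argument.

LEMMA 11. *Let $\mathcal A\subseteq\Theta\times\mathbb N$ be Borel, and suppose that every section $\mathcal A_\theta$ has at most $K$ elements. Then there is a $\theta\in\Theta_1$ such that the first entry of $\alpha(\theta)$ is not in $\mathcal A_\theta$.*

PROOF. Choose $\lambda$ with $\mathcal A\in\boldsymbol\Sigma^0_\lambda$, and let $\mathcal U\subseteq\mathcal C\times(\mathcal C\times\mathbb N)$ be a universal set for this class. For $e\in\mathcal C$, let $f(e)$ be the least $j\le K+1$ with $(e,e,j)\notin\mathcal U$, or $1$ if there is none. The function $f$ is Borel.

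Apply the first fact to each set $f^{-1}(j)$, and prefix the resulting sequences by $j$. This gives a closed set $F\subseteq\mathbb N^{\mathbb N}$ and a continuous bijection $g:F\to\mathcal C$ such that $g^{-1}(e)$ begins with $f(e)$.

Let $\theta(e)$ consist of the $\sigma$ that have an extension $\alpha\in F$ for which $g(\alpha)$ and $e$ agree in the first $|\sigma|$ places. This is a tree, and it depends continuously on $e$. It has $g^{-1}(e)$ as a branch. Any branch is a limit of points $\alpha_l\in F$ with $g(\alpha_l)\to e$, so there is no other.

The set $\{(e,j):j\in\mathcal A_{\theta(e)}\}$ is a continuous preimage of $\mathcal A$. It is therefore the section of $\mathcal U$ at some $e_0$. By the definition of $f$, we have $f(e_0)\notin\mathcal A_{\theta(e_0)}$. $\square$

PROOF OF THEOREM 5. Choose an orthonormal basis $y_1,y_2,\dots$ of $\bigoplus_\sigma\Delta_\sigma\mathcal G_\sigma$ consisting of products $\Delta_\sigma G$. These have moments of all orders. By Dini's theorem, $\sum_ke_k(t)^2=R(t,t)$ converges uniformly, so $\sup_t|e_k(t)|\to0$. Choose $i_1<i_2<\cdots$, omitting infinitely many integers, with

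$$\sup_t|e_{i_j}(t)|\,\|y_j\|_{L^j}\le2^{-j}.$$

Put $x_{i_j}=y_j$, and let the other $x_k$ form an orthonormal basis of $\mathcal G'$. The process (1) has covariance $R$, uniformly bounded moments of every order, and $L_X^2=\mathcal L$. Take $\Xi=\{\xi_\theta:\theta\in\Theta_1\}$. Part (a) is Lemma 10.

For every $\theta\in\Theta$, let $P_\theta$ be the law of $(X,\ell(G_\theta)+\varepsilon)$. Since $\ell$ is even, this is the model with index $\xi_\theta$ when $\theta\in\Theta_1$. The map $\theta\mapsto\ell(G_\theta)$ is continuous in probability and $\varepsilon$ is normal. Hence $\theta\mapsto P_\theta$ is continuous in total variation.

Let $H_j$ be the orthogonal sum of the spaces $\Delta_\sigma\mathcal G_\sigma$ for which $\sigma$ begins with $j$. Define

$$F_j(\theta)=\liminf_{k_1}\cdots\liminf_{k_h}\ \liminf_nE_\theta\,\tau(\widehat D_{n,k_1,\dots,k_h},H_j).$$

Each expectation is continuous in $\theta$, so $F_j$ is Borel. By (2) and Fatou's lemma, $\sum_jF_j(\theta)\le d$, where $d$ bounds the dimensions. Lemma 11 therefore applies to $\mathcal A=\{(\theta,j):F_j(\theta)>\delta\}$. It gives $\theta\in\Theta_1$ with $F_j(\theta)\le\delta$, where $j$ is the first entry of $\alpha(\theta)$. Since $\xi_\theta\in H_j$, part (b) follows. $\square$

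PROOF OF PROPOSITION 6. Use the coordinates (1), with a finite sum if $\dim\mathcal H_R<\infty$. The orthonormal $p$-tuples from $\mathcal K$ form the union of an increasing sequence of compact sets $K_l\subset(\ell^2)^p$. For $b\in(\ell^2)^p$, write $b\cdot x$ for the corresponding vector of variables in $L_X^2$.

Let $\rho(b)$ be the distance between the characteristic functions of $(b\cdot x,Y)$ and $Q$, in $L^2$ of the standard normal measure on $\mathbb R^{p+1}$. Orthonormality of $x$ gives $|\rho(b)-\rho(b')|\le|b-b'|$. The empirical version satisfies $E(\widehat\rho(b)-\rho(b))^2\le1/n$.

If $\rho(b)=0$, then $(b\cdot x,Y)\sim Q$, and so

$$E\{P(Y\le y|b\cdot x)^2\}=E\{P(Y\le y|\xi)^2\}=EU_y^2.$$

Since $P(Y\le y|b\cdot x)=E(U_y|b\cdot x)$, it follows that $U_y$ is a function of $b\cdot x$. By (ID), $b\cdot x$ is an orthonormal basis of $L^2_{X,e}$.

Choose maps $\pi_l$ from $K_l$ onto finite sets $F_l$ of finitely supported tuples, with $|\pi_lb-b|\le1/l$. Let $l_n\to\infty$ so slowly that $l_n^2|F_{l_n}|=o(n)$. With probability tending to one, $|\widehat\rho-\rho|\le1/l_n$ on $F_{l_n}$.

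Find the least $l\le l_n$ for which $\pi_{l_n}(K_l)$ contains a tuple $\widehat b$ with $\widehat\rho(\widehat b)\le2/l_n$. Let $\widehat D_n$ be spanned by $\widehat b\cdot x$, or put $\widehat D_n=\{0\}$ if there is no such $l$. The true tuple lies in some $K_{l^*}$, so $l\le l^*$ with probability tending to one. In that case $\widehat b$ is within $1/l_n$ of some $b\in K_{l^*}$ with $\rho(b)\le4/l_n$. By compactness, the distance from $\widehat b$ to the zeros of $\rho$ in $K_{l^*}$ tends to zero in probability. Each of these zeros is an orthonormal basis of $L^2_{X,e}$, and the result follows. $\square$
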